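\documentclass{article}
\usepackage[a4paper, total={6.5in,8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bU}{\bm{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\rad}{\hat{\rho}^{\mathrm{ad}}}
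\newcommand{\rpen}{\hat{\rho}^{\mathrm{pen}}}
\newcommand{\Lad}{\widehat{L}^{\mathrm{ad}}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\ep}{\epsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Optimal Rates for Estimating the POT Second-order Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias correction for the stable tail dependence function relies on the Peaks-Over-Threshold (POT) second-order parameter $\rho$. Zou (2022) proved that a penalized estimator of $\rho$ is uniformly consistent under third-order and smoothness conditions. This paper gives a penalized estimator that selects its own threshold, is uniformly consistent without those conditions, and converges at optimal rates. If the bias is a convergent series in unknown powers $\tau_j\geq|\rho|+\kappa_j$, the minimax rate is $n^{-1/2}\exp\{2(1+2|\rho|)\sum_{0<\kappa_j\leq\log n}1/\kappa_j\}$. The estimator attains this rate simultaneously for all sequences $(\kappa_j)$ with a given minimal spacing. In particular, root-$n$ estimation is possible exactly when the M\"untz sum $\sum_{j\ge2}1/\kappa_j$ is finite. If the series has a remainder of unknown polynomial order, the same estimator attains the optimal adaptive rate. In the usual benchmark models, rates between $n^{-1/7}$ and $n^{-2/9}$ improve to $n^{-1/2}$ times a power of $\log n$.
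\end{abstract}

\section{Introduction}

Joint extremes are rare, so their dependence has to be learned from observations that are only moderately large. The result is a bias, and the speed at which this bias decays is the subject of this paper. Let $\bX_i=(X_i^{(1)},\dots,X_i^{(d)})'$, $i=1,\dots,n$, be i.i.d.\ with distribution function $F$ and continuous margins $F_1,\dots,F_d$, where $d\geq2$. Put $U_i^{(j)}=1-F_j(X_i^{(j)})$ and, for $\bx\in[0,\infty)^d$ and $u>0$,
\[
G(\bx)=\Prob\big(U_1^{(j)}\leq x_j\text{ for some }j\big),\qquad \ell_u(\bx)=G(u\bx)/u .
\]
The stable tail dependence function $L$ of \citet{huang} is the limit of $\ell_u$.

\begin{Assump}[First-order condition]\label{as:first}
As $u\downarrow0$, $\ell_u$ converges to a function $L$, uniformly on $[0,T]^d$ for each $T>0$.
\end{Assump}

Let $R_i^{(j)}$ be the rank of $X_i^{(j)}$ in its margin, counted from the largest observation. The empirical version of $L$ is
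\[
\hL_k(\bx)=\frac1k\,\#\big\{i: R_i^{(j)}\leq kx_j\text{ for some }j\big\},\qquad k>0 .
\]
It estimates $\ell_{k/n}(\bx)$, and the next condition describes how far this target is from $L(\bx)$.

\begin{Assump}[Second-order condition]\label{as:second}
For some positive function $\alpha$ vanishing at infinity, some non-null function $M$, and each $T>0$,
\[
\Delta_T(t):=\sup_{\bx\in[0,T]^d}\bigg|\frac{\ell_{1/t}(\bx)-L(\bx)}{\alpha(t)}-M(\bx)\bigg|\to0,\qquad t\to\infty .
\]
\end{Assump}

Being locally uniform limits of continuous functions, $L$ and $M$ are continuous. By \citet[Remarks 1 and 3]{fougeres}, there is a number $\rho\leq0$, the POT second-order parameter, such that for $a>0$,
\begin{equation}\label{eq:regv}
L(a\bx)=aL(\bx),\qquad \lim_{t\to\infty}\alpha(at)/\alpha(t)=a^{\rho},\qquad M(a\bx)=a^{1-\rho}M(\bx).
\end{equation}

\citet{fougeres}, \citet{beirlant} and \citet{goegebeur} estimate $\rho$ from ratios of differences of empirical tail dependence functions, and use the estimate to correct the bias. Their theory uses a third-order condition, which implies $\Delta_T(t)=O(\beta(t))$ for a regularly varying $\beta$ with index $\rho'<0$. The error in $\rho$ has order $1/\{\sqrt k\,\alpha(n/k)\}$ as long as $\sqrt k\,\alpha(n/k)\beta(n/k)\to0$; see \citet[Proposition 6]{fougeres} and \citet[Proposition 1]{beirlant}. When $\alpha$ and $\beta$ are powers, this rate is at best
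\begin{equation}\label{eq:old}
n^{-|\rho'|/(1+2|\rho|+2|\rho'|)},
\end{equation}
and the $k$ that comes close to it depends on $\rho$ and $\rho'$. For the $t$-copula with six degrees of freedom, \eqref{eq:old} is $n^{-1/7}$. \citet{zou} instead fits one power of $i$ to the points $\hL_i(\bx)$ by penalized least squares. The main result of that paper, its Theorem 2.1, is uniform consistency without a rate. It assumes the third-order condition, smoothness of $L$ and $M$, and the same restriction on $k$.

For univariate tails, second-order parameters are estimated in, e.g., \citet{fraga} and \citet{deme}, and with a bias correction in \citet{dewet}. Optimal rates are known for the tail index \citep{hall,drees}, and adaptation to the second-order behavior costs a power of $\log\log n$ \citep{carpentier}. For long-memory time series, fitting a growing number of terms gives a nearly parametric rate when the nuisance function is analytic \citep{moulines,iouditsky}. There the basis functions are known, whereas here each term has its own unknown exponent. We know of no minimax result for the POT second-order parameter, and of no estimator in this nonparametric setting that has been shown to beat \eqref{eq:old}.

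We fit a sum of arbitrarily many powers $u^{\lambda_j}$ to $u\mapsto\hL_{nu}(\bx)$ and penalize it by $\sum_j1/\lambda_j$. We first show that the leading exponent is uniformly consistent under Assumptions \ref{as:first} and \ref{as:second} alone. We then find its rate under an expansion of the bias of any order, finite or infinite, and prove matching lower bounds. For the $t$-copula above, the rate becomes $n^{-1/2}(\log n)^{10}$. Finally, we show that the intercept of the same fit is a bias-corrected estimator of $L$.

Section \ref{sect:prelim} introduces the classes of distributions and revisits the estimator of \citet{zou}. Section \ref{sect:pen} contains the new estimator and the main theorems, and Section \ref{sect:L} treats $L$. Section \ref{sect:ex} works out the rates in standard models. The proofs are in the Appendix.

\section{Methodology}

\subsection{Preliminaries}\label{sect:prelim}

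As in \citet{zou}, fix $K'<K''<0$. Fix also $\delta>0$; the choice $\delta=|K''|$ covers all the models in Section \ref{sect:ex}. A \emph{profile} is a sequence $\kappa=(\kappa_j)_{j\geq1}$ with $\kappa_1=0$ and $\kappa_{j+1}-\kappa_j\geq\delta$. Its truncated M\"untz sum is
\[
S_n(\kappa)=\sum_{j:\,0<\kappa_j\leq\log n}\frac1{\kappa_j}\leq\frac{\log\log n}{\delta}+O(1).
\]
Unless stated otherwise, $\cX$ is a non-empty compact subset of $(0,1]^d$ and $B\geq3$ is a constant.

\begin{Assump}[Expansion with profile $\kappa$ and depth $\gamma$]\label{as:exp}
Let $0<\gamma\leq\infty$. There are exponents $\tau_1=|\rho|$ and $\tau_j\geq|\rho|+\kappa_j$, $j\geq2$, and functions $M_j$, such that for all $\bx\in\cX$ and $0<u\leq1/B$,
\[
\Big|\ell_u(\bx)-L(\bx)-\sum_{j\geq1}M_j(\bx)u^{\tau_j}\Big|\leq Bu^{|\rho|+\gamma},\qquad
|M_1(\bx)|\geq\frac1B,\qquad \sum_{j\geq1}|M_j(\bx)|B^{-\tau_j}\leq B .
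\]
For $\gamma=\infty$ the remainder is zero.
\end{Assump}

Let $\cF(\kappa,\gamma)$ be the set of all $F$ that satisfy Assumptions \ref{as:first}, \ref{as:second} and \ref{as:exp} with $\rho\in[K',K'']$. The exponents vary with $F$; the profile only limits how densely they can lie. The $M_j$ with $j\geq2$ may vanish, and no differentiability in $\bx$ is required.

\begin{Prop}\label{prop:third}
Let Assumptions \ref{as:first} and \ref{as:second} hold with $\rho\in[K',K'']$, and let $M$ have no zero in $\cX$. If $\Delta_1(t)=O(t^{-\gamma})$ for some $\gamma\in(0,\infty)$, then $F\in\cF(\kappa,\gamma)$ for every profile and all large $B$.
\end{Prop}

Thus the third-order condition gives every depth $\gamma<|\rho'|$, and gives $\gamma=|\rho'|$ when $\beta$ is a power. The actual depth is often much larger.

We control the random error at all thresholds at once. For $s\in(0,1/e]$ and $v\in(0,1]$, define the band
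\begin{equation}\label{eq:band}
W_{s,v}(u)=17d^{3/2}\bigg\{\frac{\log\big(2+\log(1/s)+|\log(u/v)|\big)}{nu}\bigg\}^{1/2}.
\end{equation}
Relative to the noise level $(nu)^{-1/2}$, it is narrowest at $u=v$. Let $\Omega_{s,v}$ be the event that $|\hL_{nu}(\bx)-\ell_u(\bx)|\leq W_{s,v}(u)$ for all $u\in(0,1]$ and $\bx\in[0,1]^d$.

\begin{Prop}\label{prop:band}
For every $F$ with continuous margins and all $n$, $s$, $v$, we have $\Prob(\Omega_{s,v})\geq1-C/\log(1/s)$, where $C$ depends only on $d$.
\end{Prop}

\begin{Remark}
At a single threshold, deviation bounds of this kind are due to \citet{goix}; see \citet{bucher} for recent high-dimensional results. We include a short proof because the estimator needs an explicit constant.
\end{Remark}

The same deviation bound already strengthens Theorem 2.1 of \citet{zou}. The estimator $\rpen(\bx)$ of that paper is the last coordinate of a minimizer, over $(b_0,b_1,r)\in\mathbb{R}^2\times[K',K'']$, of
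\[
RSS(b_0,b_1,r)+\frac{\eta}{|r|}\min RSS,\qquad RSS(b_0,b_1,r)=\sum_iw_{n,i}\big\{\hL_i(\bx)-b_0-b_1(i/k)^{-r}\big\}^2 .
\]
Here $\eta\geq0$, and $i$ runs over $\{\floor{ka}:a\in[a_\wedge,a_\vee]\}$ with $0<a_\wedge<a_\vee<\infty$. The weights sum to one, and $kw_{n,\floor{ka}}\to f(a)$ uniformly on $[a_\wedge,a_\vee]$ for a positive continuous $f$.

\begin{Prop}[{cf.\ \citet[Theorem 2.1]{zou}}]\label{prop:zou}
Let Assumptions \ref{as:first} and \ref{as:second} hold with $\rho\in[K',K'']$. Let $k/n\to0$ and $\sqrt k\,\alpha(n/k)\to\infty$. Then for each compact $\cX\subset\{\bx\in[0,T]^d:M(\bx)\neq0\}$,
\[
\sup_{\bx\in\cX}|\rpen(\bx)-\rho|=O_\Prob\bigg(\frac1{\sqrt k\,\alpha(n/k)}+\Delta_{Ta_\vee}(n/k)\bigg)=o_\Prob(1).
\]
\end{Prop}

Under the third-order condition with powers $\alpha$ and $\beta$, balancing the two terms gives \eqref{eq:old} again. To do better, we fit the later terms of the expansion too.

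\subsection{Adaptive penalized estimator of $\rho$}\label{sect:pen}

By a \emph{fit} we mean an expression
\[
g(u)=b_0+\sum_{j=1}^mb_ju^{\lambda_j},\qquad m\geq1,\quad -\lambda_1\in[K',K''],\quad \lambda_j\geq\lambda_1+(j-1)\delta,
\]
with real coefficients, some of which may be zero. Write $S(g)=\sum_{j=1}^m1/\lambda_j$. For $s\in(0,1/e]$, let $\cG(s)$ be the set of fits with
\begin{equation}\label{eq:coef}
|b_1|\geq s^{\delta/4},\qquad \sum_{j=1}^m|b_j|s^{\lambda_j/2}\leq1 .
\end{equation}
The first constraint excludes a spurious leading term with a tiny coefficient. The second makes high powers negligible on $(0,s]$.

\begin{Def}[Adaptive penalized estimator]\label{def:est}
Let $\bx\in[0,1]^d$. A pair $(s,g)$ with $s\in(0,1/e]$ and $g\in\cG(s)$ is \emph{feasible} if
\[
|\hL_{nu}(\bx)-g(u)|\leq2W_{s,v}(u)\quad\text{for all }u\in(0,s],\qquad\text{where }v=se^{-4S(g)} .
\]
Select a feasible pair whose penalty
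\begin{equation}\label{eq:pen}
\log(1/s)+S(g)
\end{equation}
is within $1$ of the infimum over all feasible pairs. From the selected fit, set $\rad(\bx)=-\lambda_1$ and $\Lad(\bx)=b_0$.
\end{Def}

Feasible pairs exist: since $0\leq\hL_{nu}(\bx)\leq d$, one can take $g(u)=u^{|K''|}$ and $s=1/(en)$. The selection may be any function of $\bx$ and the ranks. As the ranks take finitely many values, measurability is automatic. The definition involves neither $B$, $\kappa$, $\gamma$ nor an intermediate sequence. For $\bx\in[0,T]^d$ one applies it at $\bx/T$.

The two rates that appear below are
\[
\varphi_n(\rho,\gamma)=\Big(\frac{\log\log n}{n}\Big)^{\gamma/(1+2|\rho|+2\gamma)},\qquad
\psi_n(\rho,\kappa)=\frac{\exp\{2(1+2|\rho|)S_n(\kappa)\}}{\sqrt n}.
\]
We say that $Y_n=O_\Prob(r_n)$ uniformly over a family if $\lim_{C\to\infty}\limsup_n\sup\Prob(|Y_n|>Cr_n)=0$, the supremum being over that family.

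\begin{Theo}[Uniform consistency and rates of $\rad$]\label{theo:upper}\leavevmode
\begin{itemize}
\item[(i)] Let Assumptions \ref{as:first} and \ref{as:second} hold with $\rho\in[K',K'']$. For each compact $\cX\subset\{\bx\in[0,1]^d:M(\bx)\neq0\}$,
\[
\sup_{\bx\in\cX}|\rad(\bx)-\rho|=o_\Prob(1).
\]
\item[(ii)] Let $0<\gamma_1\leq\gamma_2<\infty$. Uniformly over all profiles $\kappa$, all $\gamma\in[\gamma_1,\gamma_2]$ and all $F\in\cF(\kappa,\gamma)$,
\[
\sup_{\bx\in\cX}|\rad(\bx)-\rho|=O_\Prob\big(\varphi_n(\rho,\gamma)\big).
\]
\item[(iii)] Uniformly over all profiles $\kappa$ and all $F\in\cF(\kappa,\infty)$,
\[
\sup_{\bx\in\cX}|\rad(\bx)-\rho|=O_\Prob\big(\psi_n(\rho,\kappa)\big).
\]
\end{itemize}
\end{Theo}

Neither rate can be improved, even if the margins are known and $\rho$ is known to lie in a short interval.

\begin{Theo}[Lower bounds]\label{theo:lower}
Fix a profile $\kappa$, numbers $0<\gamma_1<\gamma_2<\infty$, and an interval $I\subset[K',K'']$ of positive length. If $B$ is large enough, there is $c>0$ such that
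\begin{align}
\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\gamma\in[\gamma_1,\gamma_2]}\ \sup_{F\in\cF(\kappa,\gamma),\,\rho\in I}\Prob\big(|\check\rho-\rho|\geq c\,\varphi_n(\rho,\gamma)\big)&\geq\frac14,\label{eq:low1}\\
\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{F\in\cF(\kappa,\infty),\,\rho\in I}\Prob\big(|\check\rho-\rho|\geq c\,\psi_n(\rho,\kappa)\big)&\geq\frac14,\label{eq:low2}
\end{align}
where $\check\rho$ ranges over all estimators based on $\bX_1,\dots,\bX_n$.
\end{Theo}

\begin{Coro}[A M\"untz criterion]\label{coro}
Let $B$ be large enough. An estimator of $\rho$ with error $O_\Prob(n^{-1/2})$ uniformly over $\cF(\kappa,\infty)$ exists if and only if $\sum_{j\geq2}1/\kappa_j<\infty$. If $\kappa_j=(j-1)\theta$ with $\theta\geq\delta$, the minimax rate over $\cF(\kappa,\infty)$ is
\[
n^{-1/2}(\log n)^{2(1+2|\rho|)/\theta}.
\]
\end{Coro}

\begin{Remark}
The rate $\psi_n$ is the familiar $1/\{\sqrt k\,\alpha(n/k)\}$, with $\alpha(t)=t^\rho$, evaluated at $k=ne^{-4S_n(\kappa)}$. So removing all the later terms reduces the effective sample size by at most a power of $\log n$.
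\end{Remark}

\begin{Remark}
An unknown depth costs a power of $\log\log n$, but an unknown profile costs only a constant. The reason is that two fits $g$ and $\tg$ are told apart at a scale governed by $S(g)+S(\tg)$; see Lemma \ref{lem:stab}. If the selected fit is sparser than the true one, the gain in scale outweighs the loss from comparing bands with different centers. The role of such between-class comparisons in adaptation is explained by \citet{cai}. Enlarging a window for as long as the data stay within a band is an idea in the tradition of \citet{lepski} and \citet{dreeskaufmann}.
\end{Remark}

\subsection{Estimation of $L$}\label{sect:L}

The intercept in Definition \ref{def:est} corrects for all the fitted bias terms, so no plug-in step is needed.

\begin{Prop}\label{prop:L}
With the same uniformity as in parts (ii) and (iii) of Theorem \ref{theo:upper},
\[
\sup_{\bx\in\cX}|\Lad(\bx)-L(\bx)|=
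\begin{cases}
O_\Prob\big((n^{-1}\log\log n)^{(|\rho|+\gamma)/(1+2|\rho|+2\gamma)}\big), & \gamma<\infty,\\[2pt]
O_\Prob\big(n^{-1/2}e^{2S_n(\kappa)}\big), & \gamma=\infty .
\end{cases}
\]
For large $B$, each profile $\kappa$ and each $\bx\in\cX$, the second rate is minimax for estimating $L(\bx)$ over $\cF(\kappa,\infty)$, in the sense of \eqref{eq:low2}.
\end{Prop}

\section{Examples}\label{sect:ex}

Table \ref{table} lists the eight bivariate data generating processes used by \citet{zou}. They are four $t$-copulas, the Pareto distribution of type II with $\beta=3$, the symmetric logistic distribution with parameter $1/3$, and two Archimax copulas, with $L(\bx)=(x_1^2+x_2^2)^{1/2}$ and $L(\bx)=(x_1^2+x_2^2+x_1x_2)/(x_1+x_2)$. By \citet[Section 4]{fougeres}, they satisfy Assumptions \ref{as:first} and \ref{as:second} and the third-order condition, with the values $\rho=\rho'$ shown in the table. All of them have infinite depth.

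\begin{Prop}\label{prop:ex}
Let $F$ be a model in Table \ref{table}, with $\rho\in[K',K'']$ and $\delta\leq|\rho|$, and let $M$ have no zero in $\cX$. Then $F\in\cF(\kappa,\infty)$ for $\kappa_j=(j-1)|\rho|$ and all large $B$.
\end{Prop}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
Data generating process & $\rho$ & Rate \eqref{eq:old} & Rate for $\rad$ & Rate for $\Lad$\\ \hline
Cauchy & $-2$ & $n^{-2/9}$ & $n^{-1/2}(\log n)^{5}$ & $n^{-1/2}\log n$\\
$t_2$ & $-1$ & $n^{-1/5}$ & $n^{-1/2}(\log n)^{6}$ & $n^{-1/2}(\log n)^{2}$\\
$t_4$ & $-1/2$ & $n^{-1/6}$ & $n^{-1/2}(\log n)^{8}$ & $n^{-1/2}(\log n)^{4}$\\
$t_6$ & $-1/3$ & $n^{-1/7}$ & $n^{-1/2}(\log n)^{10}$ & $n^{-1/2}(\log n)^{6}$\\
BPII(3), symmetric logistic & $-1$ & $n^{-1/5}$ & $n^{-1/2}(\log n)^{6}$ & $n^{-1/2}(\log n)^{2}$\\
Archimax logistic and mixed & $-1$ & $n^{-1/5}$ & $n^{-1/2}(\log n)^{6}$ & $n^{-1/2}(\log n)^{2}$\\ \hline
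\end{tabular}
\caption{The earlier rate for $\rho$, and the rates given by Theorem \ref{theo:upper} and Proposition \ref{prop:L}}
\label{table}
\end{table}

This comparison is asymptotic. The logarithmic factors are large, the constant in \eqref{eq:band} is conservative, and Definition \ref{def:est} is a non-convex problem. We report no simulations and make no claim about moderate sample sizes.

\appendix
\section{Technical Proofs}

In Lemmas \ref{lem:dev}--\ref{lem:oracle}, the constants $c,C>0$ depend only on $d,K',K'',\delta$, unless stated otherwise. Elsewhere they may also depend on the quantities fixed in the statement being proved. We take $n\geq16$, and we often use the identity $\ell_{au}(\bx)=a^{-1}\ell_u(a\bx)$.

\begin{proof}[Proof of Proposition \ref{prop:third}]
Let $H_u(\bx)=u^\rho\{\ell_u(\bx)-L(\bx)\}$ and $q(u)=u^\rho\alpha(1/u)$, so that $q$ is slowly varying at zero. Uniformly on $[0,1]^d$, $H_u=q(u)\{M+O(u^\gamma)\}$. Since $H_{au}(\bx)=a^{\rho-1}H_u(a\bx)$, \eqref{eq:regv} gives
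\begin{equation}\label{eq:tele}
\sup_{1/2\leq a\leq1}\ \sup_{\bx\in[0,1]^d}|H_{au}(\bx)-H_u(\bx)|=O(q(u)u^\gamma).
\end{equation}
The right side is $O(u^{\gamma/2})$. Summing along $u,u/2,u/4,\dots$ shows that $H_u=M_1+O(u^{\gamma/2})$ uniformly, for some function $M_1$. Hence $q$ has a finite limit $q_0$, and $M_1=q_0M$. If $q_0$ were zero, then $q(u)=O(u^{\gamma/2})$, contradicting slow variation. So $M_1$ is bounded away from zero on $\cX$. As $q$ is bounded near zero, summing \eqref{eq:tele} again gives $H_u=M_1+O(u^\gamma)$. Take $M_j=0$ for $j\geq2$.
\end{proof}

Let $\hG(\by)=n^{-1}\#\{i:R_i^{(j)}\leq ny_j\text{ for some }j\}$, so that $\hL_{nu}(\bx)=\hG(u\bx)/u$. We use the following case of the inequality of \citet{kiefer}. For each $d$ there is $C$ such that the empirical distribution function $H_N$ of $N$ i.i.d.\ draws from any distribution function $H$ on $\mathbb{R}^d$ satisfies $\Prob(N\sup|H_N-H|^2>z)\leq Ce^{-z}$ for all $N\geq1$ and $z>0$.

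\begin{Lemma}\label{lem:dev}
For $s\in(0,1]$ and $z\geq1$, with probability at least $1-Ce^{-z}$,
\[
\sup_{\by\in[0,s]^d}|\hG(\by)-G(\by)|\leq7d^{3/2}\sqrt{sz/n}.
\]
Here $C$ depends only on $d$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Write $\|\cdot\|$ for the supremum norm on $[0,s]^d$. There $\hG$ and $G$ take values in $[0,ds]$, so we may assume $z\leq ns$. Let $G_n(\by)=n^{-1}\#\{i:U_i^{(j)}\leq y_j\text{ for some }j\}$. Almost surely, the sets $\{i:R_i^{(j)}\leq ny_j\}$ and $\{i:U_i^{(j)}\leq y_j\}$ are nested. Their sizes are $\floor{ny_j}$ and $nG_n(y_j\bm e_j)$, where $\bm e_j$ is the $j$-th unit vector. Since $G(y_j\bm e_j)=y_j$, we get $\|\hG-G_n\|\leq d\|G_n-G\|+d/n$, and so
\begin{equation}\label{eq:rank}
\|\hG-G\|\leq(d+1)\|G_n-G\|+d/n .
\end{equation}

Let $N$ count the $i$ with $\min_jU_i^{(j)}\leq s$. It is binomial with success probability $p\in[s,ds]$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
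\[
|N-np|\leq\sqrt{2npz}+2z/3\leq2\sqrt{dnsz},
\]
and then $N\leq4dns$. Given $N$, the counted vectors are i.i.d. Kiefer's inequality, applied to their negatives, gives $\|nG_n-NG/p\|\leq\sqrt{Nz}$ with conditional probability at least $1-Ce^{-z}$. Since $G\leq p$ on $[0,s]^d$, the two bounds yield $\|G_n-G\|\leq4\sqrt{dsz/n}$. Insert this in \eqref{eq:rank}, and use $1/n\leq\sqrt{sz/n}$ and $4(d+1)\sqrt d+d\leq7d^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
Let $y=\log(1/s)\geq1$. For $i\in\mathbb{Z}$, apply Lemma \ref{lem:dev} with $s_i=\min(ve^i,1)$ and $z_i=2\log(1+y+|i|)$. The total failure probability is at most $C\sum_i(1+y+|i|)^{-2}\leq2C/y$. Given $u\in(0,1]$, take $i=\lceil\log(u/v)\rceil$. Then $u\leq s_i\leq eu$ and $|i|\leq1+|\log(u/v)|$. Off the failure event, since $7\sqrt{2e}<17$,
\[
|\hL_{nu}(\bx)-\ell_u(\bx)|\leq7d^{3/2}\sqrt{ez_i/(nu)}\leq W_{s,v}(u).\qedhere
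\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zou}]
Let $\tau=|\rho|$ and $\|h\|_n^2=\sum_iw_{n,i}h(i/k)^2$. By Lemma \ref{lem:dev} with $s=Ta_\vee k/n$, Assumption \ref{as:second} and \eqref{eq:regv},
\[
\ep_n:=\sup_{\bx\in\cX}\max_i\bigg|\frac{\hL_i(\bx)-L(\bx)}{\alpha(n/k)M(\bx)}-(i/k)^\tau\bigg|=O_\Prob\bigg(\frac1{\sqrt k\,\alpha(n/k)}+\Delta_{Ta_\vee}(n/k)\bigg).
\]
The $RSS$ at the penalized minimizer is at most $(1+\eta/\tau)RSS(L(\bx),\alpha(n/k)M(\bx),\rho)$. Put $\lambda=-\rpen(\bx)$. By the triangle inequality, there are $c_0,c_1$ with
\begin{equation}\label{eq:gram}
\|a^\tau-c_0-c_1a^{\lambda}\|_n\leq\big(1+\sqrt{1+\eta/\tau}\big)\ep_n .
\end{equation}
Let $q_\lambda(a)=(a^\tau-a^\lambda)/(\tau-\lambda)$, with $q_\tau(a)=a^\tau\log a$. The functions $1,a^\lambda,q_\lambda(a)$ are jointly continuous in $(\lambda,a)$, and linearly independent on $[a_\wedge,a_\vee]$ for each $\lambda\in[|K''|,|K'|]$. Their Gram matrix for $\|\cdot\|_n$ converges, uniformly in $\lambda$, to their Gram matrix in $L^2(f(a)\diff a)$. So its least eigenvalue is eventually bounded away from zero. The function in \eqref{eq:gram} equals $(\tau-\lambda)q_\lambda-c_0+(1-c_1)a^\lambda$, and therefore has norm at least $c|\tau-\lambda|$.
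\end{proof}

The next lemma is the key step. It tests the difference of two fits against a function that annihilates all terms but one. Building such functions from Blaschke products is classical; see \citet{fattorini} and \citet[Chapter 4]{borwein}. What we need in addition is that the test function concentrates at one scale, however many terms there are.

\begin{Lemma}\label{lem:stab}
Let $g$ and $\tg$ be fits, with parameters $b_j,\lambda_j$ and $\tb_j,\tl_j$. Let $\sigma\in(0,1]$ and $\bar v=\sigma e^{-2S(g)-2S(\tg)}$. Suppose that
\[
|g(u)-\tg(u)|\leq\ep\,u^{-1/2}\big(1+|\log(u/\bar v)|\big)^{1/4},\qquad 0<u\leq\sigma .
\]
Then $|b_0-\tb_0|\leq C\ep\,\bar v^{-1/2}$. If $\tl_1\geq\lambda_1-\delta/2$, then also $|b_1|\,|\lambda_1-\tl_1|\leq C\ep\,\bar v^{-1/2-\lambda_1}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Put $u=\sigma e^{-t}$ and $D(t)=u^{1/2}\{g(u)-\tg(u)\}$ for $t\geq0$. This is a linear combination of the functions $e^{-at}$, where $a$ runs through the list $\frac12$, $(\frac12+\lambda_j)_j$, $(\frac12+\tl_j)_j$. For the first claim, let $a_*=\frac12$ and $b_*=b_0-\tb_0$. For the second, we may assume $\tl_1\neq\lambda_1$; let $a_*=\frac12+\lambda_1$ and $b_*=b_1$. In both cases $a_*$ occurs once in the list, and the coefficient of $e^{-a_*t}$ is $b_*\sigma^{a_*}$. Let $\cA$ be the rest of the list, with multiplicities. By the definition of a fit,
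\[
\sum_{a\in\cA}a^{-2}\leq C,\qquad T_0:=\sum_{a\in\cA}\frac2a\leq T:=4+2S(g)+2S(\tg).
\]
Define
\[
E(z)=\prod_{a\in\cA}\frac{a-z}{a+z}\,e^{2z/a},\qquad \Phi(z)=\frac{e^{-Tz}E(z)}{(1+z)^2}.
\]
The function $\Phi$ is $e^{-(T-T_0)z}$ times a rational function that vanishes at infinity and has only negative real poles. By partial fractions, $\Phi(z)=\int_0^\infty e^{-zt}\phi(t)\diff t$ on $\operatorname{Re}z\geq0$, for an exponentially decaying $\phi$. Since $\Phi$ vanishes on $\cA$ and $\sigma e^{-T}=e^{-4}\bar v$,
\begin{equation}\label{eq:pair}
\int_0^\infty D(t)\phi(t)\diff t=b_*\sigma^{a_*}\Phi(a_*)=b_*\,(e^{-4}\bar v)^{a_*}\frac{E(a_*)}{(1+a_*)^2}.
\end{equation}

We first bound the left side. For real $\omega$ we have $|E(\mathrm i\omega)|=1$, and logarithmic differentiation gives
\[
|E'(\mathrm i\omega)|=\sum_{a\in\cA}\frac{2\omega^2}{a(a^2+\omega^2)}\leq|\omega|\sum_{a\in\cA}a^{-2}\leq C|\omega| .
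\]
The Fourier transform of $\phi(T+\cdot)$ is $E(\mathrm i\omega)/(1+\mathrm i\omega)^2$. Both this function and its derivative are therefore bounded by $C(1+\omega^2)^{-1/2}$. By Plancherel's theorem, $\int\{1+(t-T)^2\}\phi(t)^2\diff t\leq C$. Moreover $|D(t)|\leq\ep(5+|t-T|)^{1/4}$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:left}
\Big|\int_0^\infty D(t)\phi(t)\diff t\Big|\leq C\ep\bigg\{\int_{\mathbb{R}}\frac{(5+|t|)^{1/2}}{1+t^2}\diff t\bigg\}^{1/2}\leq C\ep .
\end{equation}

Next we bound $|E(a_*)|$ from below. For $0\leq y\leq\frac12$ we have $\log\frac{1-y}{1+y}+2y\geq-y^2$. So the factors with $a\geq2a_*$ have product at least $\exp(-a_*^2\sum a^{-2})\geq c$. There are at most $C$ other factors, and each has modulus at least $|a-a_*|/(3a_*)$. In the first case, $|a-a_*|\geq|K''|$ for all $a\in\cA$, so $|E(a_*)|\geq c$. In the second case, $|a-a_*|\geq\min(|K''|,\delta/2)$ for all entries except $\frac12+\tl_1$, so $|E(a_*)|\geq c|\lambda_1-\tl_1|$. Together with \eqref{eq:pair} and \eqref{eq:left}, this proves both claims.
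\end{proof}

\begin{Lemma}\label{lem:oracle}
Let $\bx\in[0,1]^d$, $s\in(0,1/e]$, $g\in\cG(s)$ and $v=se^{-4S(g)}$. Suppose that $|\ell_u(\bx)-g(u)|\leq W_{s,v}(u)$ for $0<u\leq s$. Then on $\Omega_{s,v}$,
\begin{equation}\label{eq:oracle}
|\Lad(\bx)-b_0|\leq r(\tfrac12),\qquad |\rad(\bx)+\lambda_1|\leq\max\big(|b_1|^{-1},s^{\delta/4}\big)\,r(\tfrac12+\lambda_1),
\end{equation}
where $r$ may be taken as follows.
\begin{itemize}
\item[(a)] In all cases, $r(a)=C_sn^{-1/2}e^{4aS(g)}$, where $C_s$ depends also on $s$.
\item[(b)] If $n^{-1}\leq s\leq n^{-c_0}$ and $S(g)\leq C_0$ for some $c_0,C_0>0$, then $r(a)=C(n^{-1}\log\log n)^{1/2}s^{-a}$, where $C$ depends also on $c_0$ and $C_0$.
\end{itemize}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $(\ts,\tg)$ be the selected pair. Write $S=S(g)$, $\tS=S(\tg)$, $y=\log(1/s)$, $\ty=\log(1/\ts)$, $\tilde v=\ts e^{-4\tS}$ and $\sigma=\min(s,\ts)$. On $\Omega_{s,v}$ the pair $(s,g)$ is feasible. Hence
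\begin{equation}\label{eq:basic}
\ty+\tS\leq y+S+1,\qquad |g-\tg|\leq2W_{s,v}+2W_{\ts,\tilde v}\quad\text{on }(0,\sigma].
\end{equation}

Let $g^\circ$ be either $\tg$, or a fit obtained from $\tg$ by dropping its last terms that satisfies $|g^\circ-\tg|\leq n^{-1/2}$ on $(0,\sigma]$. Put
\[
\bar v=\sigma e^{-2S-2S(g^\circ)},\qquad \Xi=2+y+\ty+|\log(\bar v/v)|+|\log(\bar v/\tilde v)| .
\]
For $t\geq0$ we have $\log(\Xi+t)\leq2(1+t)^{1/2}\log\Xi$. So Lemma \ref{lem:stab} applies to $g$ and $g^\circ$ with $\ep=C(n^{-1}\log\Xi)^{1/2}$. We claim that \eqref{eq:oracle} holds with
\begin{equation}\label{eq:r}
r(a)=C(n^{-1}\log\Xi)^{1/2}\,\bar v^{-a}.
\end{equation}
This is immediate for the intercept, and for the exponent when $\tl_1\geq\lambda_1-\delta/2$. If $\tl_1<\lambda_1-\delta/2$, exchange the roles of the two fits. Since $|\tb_1|\geq\ts^{\delta/4}\geq\bar v^{\delta/4}$ and $\bar v\leq s$,
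\[
|\lambda_1-\tl_1|\leq C\ep\,\bar v^{-\delta/4}\,\bar v^{-1/2-\tl_1}\leq C\ep\,s^{\delta/4}\,\bar v^{-1/2-\lambda_1},
\]
which proves the claim.

(a) Take $g^\circ=\tg$ and let $q=S-\tS+y$. By \eqref{eq:basic}, $q\geq\ty-1\geq0$. Thus $\max(y,\ty)\leq q+y$ and $|S-\tS|\leq q+y$. Each of the last two terms of $\Xi$ is at most $|y-\ty|+2|S-\tS|$, so $\Xi\leq10(q+y)$. Also
\[
\log\bar v=-\max(y,\ty)-4S+2(q-y)\geq q-3y-4S .
\]
For $\frac12\leq a\leq\frac12+|K'|$, the quantity \eqref{eq:r} is therefore at most
\[
Cn^{-1/2}e^{4aS}e^{3ay}\sup_{q\geq0}e^{-q/2}\{\log(10(q+y))\}^{1/2}\leq C_sn^{-1/2}e^{4aS}.
\]

(b) If $\ts\leq s$, take $g^\circ=\tg$. Then \eqref{eq:basic} gives $\tS\leq C_0+1$ and $\sigma\geq se^{-C_0-1}$. If $\ts>s$, let $g^\circ$ keep the terms of $\tg$ with $j\leq m:=\lceil1/(c_0\delta)\rceil$, so that $S(g^\circ)\leq m/|K''|$. The dropped exponents are at least $1/c_0$. Hence \eqref{eq:coef} gives, for $u\leq s$,
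\begin{equation}\label{eq:trunc}
\sum_{j>m}|\tb_j|u^{\tl_j}\leq s^{1/(2c_0)}\sum_{j>m}|\tb_j|\ts^{\tl_j/2}\leq n^{-1/2},
\end{equation}
as required of $g^\circ$. In both cases $cs\leq\bar v\leq s$. By \eqref{eq:basic}, $\ty+\tS\leq C\log n$, so $\Xi\leq C\log n$. Insert these bounds in \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $\tau=|\rho|$. In each part we apply Lemma \ref{lem:oracle} with $b_0=L(\bx)$ and $\lambda_1=\tau$. Neither $s$ nor the exponents of $g$ will depend on $\bx$, so one event $\Omega_{s,v}$ serves for all $\bx\in\cX$.

(i) Write $A(u)=\alpha(1/u)$. We may take $A$ continuous near zero, by replacing it with the equivalent function $\{\ell_u(\bx_0)-L(\bx_0)\}/M(\bx_0)$, where $M(\bx_0)\neq0$. Fix $H>0$, and choose $s=s_n\to0$ with
\[
\sqrt{ns}\,A(s)=H\sqrt{\log\log n}.
\]
By regular variation, $s=n^{-1/(1+2\tau)+o(1)}$. Let $g(u)=L(\bx)+b_1u^\tau$ with $b_1=A(s)s^{-\tau}M(\bx)$. Uniformly on $\cX$ we have $|b_1|=s^{o(1)}$. So, for large $n$, $g\in\cG(s)$ and the maximum in \eqref{eq:oracle} is $|b_1|^{-1}$.

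As $\rho<0$, the convergence of $\alpha(at)/\alpha(t)$ in \eqref{eq:regv} is uniform in $a\geq1$ \citep[Theorem 1.5.2]{bingham}. With Assumption \ref{as:second}, this gives
\[
\sup_{\bx\in\cX}\ \sup_{0<u\leq s}|\ell_u(\bx)-g(u)|=o(A(s))=o\big(\{\log\log n/(ns)\}^{1/2}\big).
\]
This is eventually below $\inf_{u\leq s}W_{s,v}(u)$. Apply Lemma \ref{lem:oracle}(b) with $c_0=1/(2+4|K'|)$ and $C_0=1/|K''|$. By Proposition \ref{prop:band}, with probability tending to one,
\[
\sup_{\bx\in\cX}|\rad(\bx)-\rho|\leq\frac{C}{H\min_{\cX}|M|}.
\]
Here $C$ does not depend on $H$, which was arbitrary.

For (ii) and (iii), choose $s_B\leq B^{-2}$ so small that $s_B^{\delta/4}\leq1/B$ and $B(B\sqrt{s_B})^{|K''|}\leq1$. For $s\leq s_B$, Assumption \ref{as:exp} gives
\begin{equation}\label{eq:sum}
|M_1(\bx)|\geq s^{\delta/4},\qquad \sum_{j\geq1}|M_j(\bx)|s^{\tau_j/2}\leq1 .
\end{equation}
So every partial sum $g_m(u)=L(\bx)+\sum_{j\leq m}M_j(\bx)u^{\tau_j}$ belongs to $\cG(s)$.

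(ii) Take $s=\{\log\log n/(B^2n)\}^{1/(1+2\tau+2\gamma)}$ and $c_0=1/(2+4|K'|+4\gamma_2)$. For large $n$, uniformly over the family, $n^{-1}\leq s\leq n^{-c_0}\leq s_B$. Let $g=g_m$ with $m=\lceil1/(c_0\delta)\rceil$, so that $S(g)\leq m/|K''|$. By \eqref{eq:sum} and the argument for \eqref{eq:trunc}, the omitted terms sum to at most $n^{-1/2}$ on $(0,s]$. The remainder is at most
\[
Bu^{\tau+\gamma}\leq Bs^{1/2+\tau+\gamma}u^{-1/2}=\{\log\log n/(nu)\}^{1/2}.
\]
The sum of these two bounds is below $W_{s,v}(u)$ for large $n$. Lemma \ref{lem:oracle}(b) now bounds the error by
\[
CB(n^{-1}\log\log n)^{1/2}s^{-1/2-\tau}\leq C\varphi_n(\rho,\gamma),
\]
with probability at least $1-C/\log n$.

(iii) Fix $s\leq s_B$, and let $g=g_m$ with $m=\max\{j:\kappa_j\leq\log n\}$. By \eqref{eq:sum}, on $(0,s]$,
\[
|\ell_u(\bx)-g(u)|\leq s^{(\log n)/2}\leq n^{-1/2}\leq W_{s,v}(u).
\]
Also $S(g)\leq1/|K''|+S_n(\kappa)$. Lemma \ref{lem:oracle}(a) bounds the error by $C_sB\,\psi_n(\rho,\kappa)$, where $C_s$ depends on neither $\kappa$ nor $F$. This holds with probability at least $1-C/\log(1/s)$, which is arbitrarily close to one for small $s$.
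\end{proof}

For the lower bounds, we turn functions of one variable into copulas. Let $t_0=1/(2d)$, and let $\|\cdot\|_2$ be the norm of $L^2(0,1)$.

\begin{Lemma}\label{lem:copula}
To each measurable $p:[0,1]\to[\frac14,\frac34]$ one can assign a distribution $F_p$ with uniform margins such that, with $P(t)=\int_0^tp$,
\begin{equation}\label{eq:Gp}
G(\by)=\sum_{j=1}^d\{y_j-P(y_j)\}+P(\max_jy_j),\qquad \by\in[0,t_0]^d .
\end{equation}
The Kullback--Leibler divergence satisfies $\mathrm{KL}(F_p,F_q)\leq7d\,\|p-q\|_2^2$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:copula}]
Let the law of $\bU$ be the sum of the following measures, which live on disjoint sets.
\begin{itemize}
\item All coordinates equal $t\in(0,t_0]$, with weight $p(t)\diff t$.
\item For each $j$: coordinate $j$ equals $t\in(0,t_0]$, with weight $\{1-p(t)\}\diff t$, and the others are independent and uniform on $(t_0,1]$.
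\item With the remaining mass $\frac12+(d-1)P(t_0)$, the vector is uniform on $(t_0,1]^d$.
\end{itemize}
Each margin has density one on $(0,t_0]$ and a constant density on $(t_0,1]$, so it is uniform. Let $F_p$ be the law of $\bm 1-\bU$. Then \eqref{eq:Gp} holds. The $\chi^2$-divergence, which dominates $\mathrm{KL}$, is at most
\[
\int_0^{t_0}\frac{(p-q)^2}{q}+d\int_0^{t_0}\frac{(p-q)^2}{1-q}+2(d-1)^2\Big\{\int_0^{t_0}(p-q)\Big\}^2\leq(4+5d)\|p-q\|_2^2 .\qedhere
\]
\end{proof}

The following is the classical M\"untz distance formula \citep[Chapter 4]{borwein}, together with a bound on the coefficients.

\begin{Lemma}\label{lem:muntz}
Let $\Lambda\subset(0,\infty)$ be a finite non-empty set whose points are at least $\delta/2$ apart, and let $a\in[0,\infty)\setminus\Lambda$. Put $R=1+2\max\Lambda$ and $\Pi=\prod_{\lambda\in\Lambda}(a-\lambda)/(a+\lambda+1)$. There is a function $h(t)=t^a+\sum_{\lambda\in\Lambda}c_\lambda t^\lambda$ with
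\[
\|h\|_2\leq|\Pi|,\qquad |c_\lambda|\leq\frac{|\Pi|\,Re^{4R/\delta}}{|a-\lambda|}.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:muntz}]
Define the $c_\lambda$ by the partial fraction expansion
\[
\frac{\Pi}{z+a+1}\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda+1}=\frac1{z+a+1}+\sum_{\lambda\in\Lambda}\frac{c_\lambda}{z+\lambda+1}.
\]
For $z\geq0$ the right side is $\int_0^1h(t)t^z\diff t$. It vanishes on $\Lambda$, so $\|h\|_2^2$ is its value at $z=a$, namely $\Pi^2/(2a+1)$. Taking residues,
\[
|c_\lambda|=\frac{|\Pi|(2\lambda+1)}{|a-\lambda|}\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{\lambda+\mu+1}{|\lambda-\mu|}.
\]
If $i$ points of $\Lambda$ lie below $\lambda$ and $j$ lie above it, the last product is at most $(2R/\delta)^{i+j}/(i!\,j!)\leq e^{4R/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Fix $\tau$ with $-\tau$ in the interior of $I$. By \eqref{eq:Gp}, a term $bt^\lambda$ of $p$ contributes $-bQ_\lambda(\bx)u^\lambda$ to $\ell_u(\bx)$ when $u\max_jx_j\leq t_0$, where
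\[
Q_\lambda(\bx)=\frac{\sum_jx_j^{1+\lambda}-\max_jx_j^{1+\lambda}}{1+\lambda}.
\]
On $\cX$ we have $0\leq Q_\lambda\leq d$ for all $\lambda\geq0$, and $Q_\lambda\geq c$ for $0\leq\lambda\leq|K'|$. If, near zero, $p$ is a non-constant finite sum of non-negative powers, then $F_p$ satisfies Assumptions \ref{as:first} and \ref{as:second}, and $|\rho|$ is the smallest positive exponent present. All the functions $p$ below are of this type.

\emph{Proof of \eqref{eq:low1}.} As in \citet{carpentier}, we use about $\log n$ alternatives at different scales. Let $\xi=c_1n^{-1}\log\log n$, with $c_1>0$ small. For $\gamma\in[\gamma_1,\gamma_2]$, put $s=\xi^{1/(1+2\tau+2\gamma)}$, $\ep=\ep_\gamma=s^\gamma$, and
\[
p_*(t)=\tfrac12+\tfrac18t^\tau,\qquad p_\gamma(t)=\tfrac12+\tfrac18t^\tau\min(t/s,1)^{\ep}.
\]
Uniformly in $\gamma$, we have $\ep\log n\to0$, and so $s^{-\ep}\to1$. For $t\geq s$,
\[
1-(s/t)^\ep\leq\ep\log(t/s)\leq\ep(t/s)^\gamma/\gamma=t^\gamma/\gamma .
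\]
Hence, for large $n$ and all $t\in[0,1]$,
\[
\big|p_\gamma(t)-\tfrac12-\tfrac18s^{-\ep}t^{\tau+\ep}\big|\leq t^{\tau+\ep+\gamma}/(4\gamma_1).
\]
So, if $B$ is large, $F_{p_\gamma}\in\cF(\kappa,\gamma)$ with $\rho=-\tau-\ep_\gamma\in I$. Since $\ep\log n\to0$, we also have $\varphi_n(\rho,\gamma)\leq C\ep_\gamma$, with $C$ depending on $c_1$. Moreover,
\[
\|p_\gamma-p_*\|_2^2\leq\ep^2\int_0^st^{2\tau}\log^2(s/t)\diff t\leq2\ep^2s^{1+2\tau}=2\xi .
\]
By Lemma \ref{lem:copula}, the divergence of the $n$-fold product of $F_{p_\gamma}$ from that of $F_{p_*}$ is at most $14dc_1\log\log n$.

As $\gamma$ runs through $[\gamma_1,\gamma_2]$, $\log\ep_\gamma$ covers an interval of length at least $c\log n$. We can thus pick $N\geq c\log n$ values of $\gamma$ whose $\ep_\gamma$ differ by factors of at least $4$. The intervals with centers $-\tau-\ep_\gamma$ and radii $\ep_\gamma/2$ are then disjoint. By Fano's inequality \citep[Chapter 2]{tsybakov}, under one of these $N$ distributions the estimator misses the corresponding interval with probability at least
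\[
1-\frac{14dc_1\log\log n+\log2}{\log N}.
\]
For $c_1=1/(28d)$ this exceeds $1/4$ when $n$ is large.

\emph{Proof of \eqref{eq:low2}.} We split a small M\"untz polynomial between two distributions with interlacing exponents. Let $c_2=\min(1,\delta/32)$, $S_n=S_n(\kappa)$, and
\[
\Lambda_0=\{\tau+\kappa_j:0<\kappa_j\leq c_2\log n\},\qquad \Lambda_1=\Lambda_0+\delta/2 .
\]
The set $\{\tau\}\cup\Lambda_0\cup\Lambda_1$ has $O(\log n)$ points, which are at least $\delta/2$ apart. Its $R$ satisfies $Re^{4R/\delta}\leq Cn^{1/4}\log n$. The spacing of the profile gives $\sum_{j\geq2}\kappa_j^{-2}\leq C$ and $\sum_{c_2\log n<\kappa_j\leq\log n}1/\kappa_j\leq C$. Therefore, for $0\leq a\leq\tau+\delta/2$,
\begin{equation}\label{eq:prod}
\prod_{\lambda\in\Lambda_0\cup\Lambda_1}\frac{\lambda-a}{\lambda+a+1}\leq\exp\bigg\{-\sum_{\lambda\in\Lambda_0\cup\Lambda_1}\frac{1+2a}{\lambda+a+1}\bigg\}\leq Ce^{-2(1+2a)S_n}.
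\end{equation}

Let $\ep=c_3\psi_n(-\tau,\kappa)$, with $c_3>0$ small; note that $\ep=n^{-1/2+o(1)}$. Apply Lemma \ref{lem:muntz} with $a=\tau+\ep$ and $\Lambda=\{\tau\}\cup\Lambda_0\cup\Lambda_1$. By \eqref{eq:prod},
\[
\|h\|_2\leq|\Pi|\leq C\ep\,e^{-2(1+2\tau)S_n}=Cc_3n^{-1/2},\qquad \sum_{\lambda\neq\tau}|c_\lambda|\leq Cn^{-1/4}(\log n)^2\to0 .
\]
These bounds imply $\|t^a+c_\tau t^\tau\|_2\to0$, and so $c_\tau\to-1$. Define
\[
p_0(t)=\frac12-\frac18\Big(c_\tau t^\tau+\sum_{\lambda\in\Lambda_0}c_\lambda t^\lambda\Big),\qquad
p_1(t)=\frac12+\frac18\Big(t^{\tau+\ep}+\sum_{\lambda\in\Lambda_1}c_\lambda t^\lambda\Big).
\]
For large $n$, both take values in $[\frac14,\frac34]$, and $\tau+\kappa_j+\delta/2\geq(\tau+\ep)+\kappa_j$. So, if $B$ is large, $F_{p_0}$ and $F_{p_1}$ belong to $\cF(\kappa,\infty)$, with parameters $-\tau$ and $-\tau-\ep$ in $I$.

Since $p_1-p_0=h/8$, Lemma \ref{lem:copula} gives $n\,\mathrm{KL}(F_{p_1},F_{p_0})\leq Cc_3^2\leq\frac12$ for small $c_3$. By Pinsker's inequality, the two laws of the sample are within $\frac12$ in total variation. Under one of them, any estimator errs by at least $\ep/2$ with probability at least $\frac14$. Finally, $\psi_n(-\tau-\ep,\kappa)/\psi_n(-\tau,\kappa)=e^{4\ep S_n}\to1$.
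\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
By Theorem \ref{theo:upper}(iii) and \eqref{eq:low2}, the minimax rate is $\psi_n$. It has order $n^{-1/2}$ if $S_n(\kappa)$ is bounded, and otherwise $\sqrt n\,\psi_n\to\infty$. For $\kappa_j=(j-1)\theta$, we have $S_n(\kappa)=\theta^{-1}\log\log n+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L}]
For the upper bounds, use the first inequality in \eqref{eq:oracle} with the pairs $(s,g)$ from the proof of Theorem \ref{theo:upper}(ii) and (iii).

For the lower bound, keep $\tau,\Lambda_0,\Lambda_1$ from the proof of \eqref{eq:low2}. Apply Lemma \ref{lem:muntz} with $a=0$ and $\Lambda=\Lambda_0\cup\Lambda_1$. By \eqref{eq:prod}, $\|h\|_2\leq Ce^{-2S_n}$ and $\sum|c_\lambda|\leq Cn^{1/4}(\log n)^2$. With $\ep=c_3n^{-1/2}e^{2S_n}$, let
\[
p_0(t)=p_*(t)-\ep\sum_{\lambda\in\Lambda_0}c_\lambda t^\lambda,\qquad p_1(t)=p_*(t)+\ep+\ep\sum_{\lambda\in\Lambda_1}c_\lambda t^\lambda .
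\]
Since $\ep\sum|c_\lambda|\to0$, both distributions eventually belong to $\cF(\kappa,\infty)$, with $\rho=-\tau$. Their values of $L(\bx)$ differ by $\ep Q_0(\bx)\geq c\ep$, while $\|p_1-p_0\|_2=\ep\|h\|_2\leq Cc_3n^{-1/2}$. Conclude as for \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
It suffices to show that, for small $u$, $\ell_u(\bx)=H(u^{|\rho|},\bx)$ with $H$ real analytic near $\{0\}\times\cX$. Indeed, compactness and Cauchy's estimates then give an exact expansion with $\tau_j=j|\rho|$ and $\sup_{\cX}|M_j|\leq C^j$. For $\bx\in\cX$, the function $u\mapsto|\ell_u(\bx)-L(\bx)|$ is regularly varying at zero with index $|\rho|$, so $M_1(\bx)\neq0$. By continuity, $M_1$ is bounded away from zero on $\cX$.

For BPII(3), $\ell_u(\bx)=x_1+x_2-(x_1^{-1}+x_2^{-1}-u)^{-1}$, which is analytic.

The symmetric logistic and Archimax models have copula $\chi(L(\chi^{-1}(\cdot),\chi^{-1}(\cdot)))$, with $\chi(t)=e^{-t}$ and $\chi(t)=1/(1+t)$ respectively. In each case $L$ is analytic on $(0,\infty)^2$. We have $\chi^{-1}(1-ux)=u\,y(u,x)$, where $y$ is analytic and $y(0,x)=x$. So
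\[
\ell_u(\bx)=u^{-1}\big\{1-\chi\big(uL(y(u,x_1),y(u,x_2))\big)\big\}
\]
is analytic as well.

The bivariate $t_\nu$ density has the form $c\{1+q(\cdot)\}^{-(\nu+2)/2}$, where $q$ is a positive definite quadratic form. For $z,y_1,y_2>0$,
\[
\Prob\big(X_1^{(1)}>y_1/\sqrt z,\ X_1^{(2)}>y_2/\sqrt z\big)=z^{\nu/2}J(z,y_1,y_2),
\]
where
\[
J(z,y_1,y_2)=c\,y_1y_2\int_{[1,\infty)^2}\{z+q(y_1t_1,y_2t_2)\}^{-(\nu+2)/2}\diff t_1\diff t_2 .
\]
In a complex neighborhood of any point with $z=0$ and $y_1,y_2>0$, the expression in braces has real part at least a constant times $t_1^2+t_2^2$. Hence $J$ is analytic there. Likewise $\Prob(X_1^{(j)}>y/\sqrt z)=z^{\nu/2}J_1(z,y)$, where $J_1$ is analytic and $J_1(0,y)$ is a positive multiple of $y^{-\nu}$. By the implicit function theorem, $J_1(z,y)=x$ has an analytic solution $y(z,x)$ near $z=0$. With $z=u^{2/\nu}=u^{|\rho|}$, we obtain $\ell_u(\bx)=x_1+x_2-J(z,y(z,x_1),y(z,x_2))$.
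\end{proof}

\end{document}
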